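# Counting the Floods Needed to Recover a Directed Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many extreme observations are needed to recover a large root-directed spanning tree exactly. The tree is uniformly random on $d$ nodes, and the data follow a max-linear Bayesian network in which floods are not attenuated. Without noise the threshold is $\frac12 d\log d$, and we find the limit law in the critical window. With Gaussian noise of standard deviation $\sigma$, the relevant sample sizes are $d\exp(\tau\sigma\sqrt{2\log d})$. The best possible success probability then converges to a step function of $\tau$ whose values are given by Eulerian polynomials. The steps are caused by a bounded number of stations at the river mouth. A new algorithm attains this limit without knowing the edge weights. It recovers the whole tree at sample sizes at which some edges cannot be oriented from their two end nodes.

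*Keywords:* Bayesian network, coupon collector, exact recovery, extreme value analysis, max-linear model, random tree.

## 1 Introduction

Max-linear Bayesian networks (Gissibl and Klüppelberg, 2018) describe how extreme events spread along a directed acyclic graph. Each node takes the largest of its weighted inputs and an innovation of its own. Rivers are the standard example. Tran, Buck and Klüppelberg (2024), cited as TBK below, posed the *Extremal River Problem*: find the tree of a river from $n$ noisy flood measurements at $d$ stations. Their algorithm QTree scores every ordered pair of stations and returns a spanning tree of minimal score. Their consistency theorem concerns a fixed tree and $n\to\infty$.

Floods are scarce, so one wants to know how large $n$ must be. For noise-free data, Gissibl, Klüppelberg and Lauritzen (2021) compute the waiting time until a given edge is active. TBK (Section S2) give a coupon collector bound of order $d(\log d)^2$, under an assumption of equally likely parents. For noisy data they study the dependence on $d$ by simulation.

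Engelke and Volgushev (2022) give non-asymptotic sufficient conditions for recovering undirected extremal trees. Max-linear models with noise are treated by Buck and Klüppelberg (2021) and by Adams, Ferry and Yoshida (2025). Recent work obtains consistent estimators or confidence statements for more general directed graphs (Li and Castro-Camilo, 2026; Routh, 2026; Bücher and Krali, 2026). As far as we know, none of these papers locates the sample size at which exact recovery of a large tree becomes possible.

### 1.1 The cost of the Extremal River Problem

How many floods does the best method need for a typical river, and which part of the river is responsible?

We draw the tree uniformly at random, as in the simulations of TBK, and assume that floods neither die out nor grow without bound as they travel. One expects the difficulty to be spread along the main stem, where a single station matters only once in about $d$ floods. Without noise this is correct. With noise, most stations on the stem can be checked against their neighbours downstream. The outcome is decided by the last few stations, which lack such neighbours.

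The edges that turn out to be hardest also cause errors on real data. In the fitted trees of TBK, the reversed edges are $15\to14$ on the Danube, and $5525\to42$ and $24\to6537$ on the Colorado. Each is the only edge into its child, and the last one enters the root.

### 1.2 Main contributions and structure of the paper

Section 2 introduces the algorithm `Witness`. Theorem 1 describes which parts of a given tree it recovers, and shows that the remaining ambiguity on the stem cannot be resolved by any method.

Section 3 gives the exact limit of the optimal success probability for random trees, with noise (Theorem 2) and without noise (Theorem 3). It also shows that orienting edges from pairs of stations is strictly suboptimal. Section 4 concludes. All proofs are in the Supplementary Material.

**Notations.** Let $\mathcal T$ be a root-directed spanning tree on $V=\{1,\dots,d\}$, so that every node except the root has one child. We write $j\prec i$ if there is a directed path from $j$ to $i\ne j$.

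- The *catchment* of $i$ is $\{k:k\preceq i\}$, and $\theta_i$ is its size. The *depth* of $i$ is its distance to the root. A *leaf* is a node without parents.
- Join $j$ to $i$ whenever $j$ is the only parent of $i$. The resulting classes are directed paths, called *reaches*. Contracting them gives the *tree of reaches*.
- The nodes with $\theta_i>d/2$ form a path $\dots\to v_2\to v_1$ ending at the root, called the *stem*.

Limits are taken as $d\to\infty$, and "whp" means with probability tending to one. The letter $\kappa$ denotes positive constants that do not depend on $d$.

## 2 The algorithm

### 2.1 The data generation model

On the logarithmic scale, we observe $n$ independent copies of $X$, where

$$X_i=Y_i+\varepsilon_i,\qquad Y_i=\bigvee_{j\to i}(c_{ij}+Y_j)\vee Z_i=\bigvee_{k\preceq i}(c^*_{ik}+Z_k).\tag{1}$$

Here $c^*_{ik}$ is the sum of the edge weights on the path from $k$ to $i$. The innovations $Z_i$ are i.i.d. standard Gumbel. As in TBK's statement of the problem, the noise is a measurement error, independent of $Z$, and does not propagate. We make two assumptions.

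> **(W)** The weights are unknown, and $|c^*_{ik}|\le C$ for all $k\preceq i$ and a fixed $C\ge0$.
>
> **(N)** The $\varepsilon_i$ are i.i.d. with a positive, continuous, symmetric density $f$, and $-\log f(x)/(Kx^p)\to1$ as $x\to\infty$, for some $K>0$ and $p>1$.

The basic example of (W) is $c\equiv0$, in which a flood keeps its size. Condition (N) allows the same tail shapes as the Gumbel-Gaussian noise model of TBK. Put

$$u=\log d,\qquad \ell=(u/K)^{1/p}.$$

The largest innovation is typically close to $u$. For Gaussian noise, $\ell=\sigma\sqrt{2\log d}$. In general $\log\log d\ll\ell\ll u$, and for fixed $x>0$,

$$P\big(\varepsilon_1>x\ell+O(1)\big)=d^{-x^p+o(1)},\qquad \min_{|y|\le x\ell+O(1)}f(y)=d^{-x^p+o(1)}.\tag{2}$$

### 2.2 Intuition of `Witness`

Let $j$ be the only parent of a stem node $i$. Their order shows only when $Z_i$ exceeds every innovation in the catchment of $j$. It does so by a margin $x\ell$ with probability about $e^{-x\ell}/d$. Such a flood raises $i$ and all stations below it, say $k$ stations in total.

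By (2), noise raises the same $k$ stations by the same amount with probability $d^{-kx^p+o(1)}$. Real floods outnumber these imitations only if $kx^p>1$. This suggests that $d\exp(k^{-1/p}\ell)$ observations are needed. The balance is the one familiar from sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004).

A false alarm can also come from a real flood further upstream that the noise hides at $j$. We exclude this by requiring low readings on all incoming branches nearby.

### 2.3 The `Witness` Algorithm

Step 1 below conditions on a large value at the potential cause, as do QTree and the causal tail coefficient of Gnecco et al. (2021). It then reads the reaches off the comparability graph, in the manner of Wolk (1962). Step 2 orders the nodes within each reach.

> **Algorithm 1** (`Witness`). Parameters: integers $m\ge0$, $L\ge1$ and reals $J,\rho,\eta>0$.
>
> 1. Link two nodes if, for one way of naming them $j$ and $i$, more than half of the observations with $X_j>u+2J$ have $X_i>u+J$. Let $N[i]$ consist of $i$ and the nodes linked to it. Take the classes of nodes with equal $N[\cdot]$ as reaches. Record $j\prec i$ whenever $N[j]\subsetneq N[i]$.
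> 2. For each reach $R$, let $\Gamma$ be the union of $R$ and the next $m$ reaches downstream, as far as they exist. Let $U$ be the union of the reaches outside $\Gamma$ that flow into $\Gamma$ in at most $L$ steps of the tree of reaches. For distinct $j,i\in R$, record $j\prec i$ if (A) or (B) holds.
>    - **(A)** Some observation has $X_i-X_j>u/4$.
>    - **(B)** For some $D\subseteq\Gamma\setminus\{j\}$ with $i\in D$ and $|D|=m+1$, at least $\log d$ observations are *witnesses*, meaning that
>    $$\min_{v\in D}X_v>u+\rho\ell\quad\text{and}\quad\max_{v\in U\cup\{j\}}X_v\le u+\eta\ell .$$
> 3. Order each reach uniformly at random among the orders that respect the recorded relations. Return the resulting tree.

If a step cannot be carried out, an arbitrary tree is returned.

#### 2.3.1 Theoretical properties of `Witness`

Everything except the order within reaches costs only $O(d\log d)$ observations.

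**Proposition 1.** *There is $J_0$, depending only on $C$ and $f$, with the following property. If $J\ge J_0$ and $n\ge200e^{2J}d\log d$, then for every tree, Step 1 finds the reaches and the tree of reaches with probability at least $1-2/d$.*

Call a sequence of trees *thin* if the largest in-degree and the longest reach are both $d^{o(1)}$. Given $m$, call a node *critical* if it has depth at most $m$ and its catchment has more than $d^{1/3}$ nodes. The critical nodes of one reach form a *block*.

**Theorem 1** (Recovery Theorem). *Assume (N). Fix an integer $m\ge0$ and $\tau>0$, and let $n=\lceil de^{\tau\ell}\rceil$.*

*(a) Let $\tau>(m+1)^{-1/p}$. Take $J=\log\log d$ and constants with*

$$(m+1)^{-1/p}+2\eta<\rho<\tau,\qquad L\eta^p>2.\tag{3}$$

*For every thin sequence of trees with weights satisfying (W), whp Algorithm 1 records only true relations, and it records every true relation $j\prec i$ unless $j$ and $i$ lie in one block.*

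*(b) Let $m\ge1$, $\tau<m^{-1/p}$ and $c\equiv0$. Let $\mathcal T$ have at least $m+1$ stem nodes, and obtain $\mathcal T'$ by permuting labels within the blocks that meet the stem. Then the total variation distance between the laws of the sample under $\mathcal T$ and $\mathcal T'$ tends to zero, uniformly in these trees.*

**Remark 1.** In the setting of (a), whp the running time is $O(d^2n)$, as for QTree. Step 1 dominates, since Step 2 examines $d^{1+o(1)}$ triples $(j,i,D)$ and at most $(m+1)!$ orders remain per reach.

**Remark 2.** Part (a) with $m=0$ recovers the whole tree when $\tau>1$. If $m$ extra stations are placed below the mouth, part (a) recovers the original tree already when $\tau>(m+1)^{-1/p}$. A bounded number of stations thus reduces the sufficient sample size by more than any power of $\log d$.

## 3 Results for random trees

Let $\mathcal T$ be uniform among the $d^{d-1}$ root-directed spanning trees. The optimal success probability is

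$$\mathsf P(d,n)=\sup_{\hat{\mathcal T}}\ E_{\mathcal T}\Big[\inf_{c}P_{\mathcal T,c}(\hat{\mathcal T}=\mathcal T)\Big].$$

The supremum is over all possibly randomized estimators, and the infimum is over weights satisfying (W).

### 3.1 Noisy observations

Let $A_k(q)=\sum_\pi q^{\operatorname{des}(\pi)}$ be the Eulerian polynomial. The sum runs over the permutations of $k$ elements, and $\operatorname{des}$ counts descents.

**Theorem 2** (Staircase Theorem). *Assume (N). Let $n=\lceil de^{\tau\ell}\rceil$, where $\tau>0$ and $\tau^{-p}$ is not an integer, and put $m=\lfloor\tau^{-p}\rfloor$. For every $C\ge0$,*

$$\mathsf P(d,n)\longrightarrow\frac{A_{m+1}(1-e^{-1})}{(m+1)!}.$$

*Algorithm 1, with the parameters of Theorem 1(a), attains this limit.*

The case $C=0$ shows that knowing the weights are zero does not help. For Gaussian noise the first steps are as follows.

| Range of $\tau$ | $(1,\infty)$ | $(1/\sqrt2,\,1)$ | $(1/\sqrt3,\,1/\sqrt2)$ | $(1/2,\,1/\sqrt3)$ |
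|---|---|---|---|---|
| Limit of $\mathsf P$ | 1 | 0.816 | 0.655 | 0.525 |

The limit tends to zero as $\tau\downarrow0$. Hence, at every fixed noise level, exact recovery is impossible with $d(\log d)^a$ observations, whatever the constant $a$. Yet for every $\tau>0$, whp `Witness` misplaces at most $m+1$ stations.

### 3.2 Noise-free observations

Write $\mathsf P_0(d,n)$ for the optimal success probability when $\varepsilon\equiv0$ and $c\equiv0$.

**Theorem 3.** *Fix $s\in\mathbb R$ and let $n=\frac d2(\log d-\log\log d)+sd+o(d)$. Then*

$$\mathsf P_0(d,n)\longrightarrow\sum_{k\ge0}\frac{(-z)^k}{\sqrt{k!}},\qquad z=\tfrac32e^{-1-s}.$$

*As a function of $s$, the limit increases from $0$ to $1$.*

**Remark 3.** The classical coupon collector has the limit $\sum_k(-z)^k/k!$, with $z=e^{-s}$ (Erdős and Rényi, 1961). Here the number of rare coupons is itself random, and the limit is $Ee^{-zI}$ with $EI^k=\sqrt{k!}$. This $I$ is the exponential functional of a $\frac12$-stable subordinator (Carmona, Petit and Yor, 1997). Such functionals also arise in the occupancy problems of Gnedin, Pitman and Yor (2006). The subtree maxima in (1) are relatives of the records in random trees studied by Janson (2006).

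The leading term can be reached without knowing the weights. Following the atom argument of TBK, declare $j\prec i$ if the sample minimum of $X_i-X_j$ is attained at least twice and these differences are not all equal.

**Corollary 1.** *In the setting of Theorem 3, this rule determines $\mathcal T$ whp if $n\ge(\frac12+\delta)d\log d$ for a fixed $\delta>0$. For $n\le(\frac12-\delta)d\log d$, every estimator fails whp.*

### 3.3 Comparison to pairwise scores

**Proposition 2.** *Assume (N) and $c\equiv0$. Let $j$ be the only parent of $i$, with $\theta_j\ge d/2$. If $n=\lceil de^{\tau\ell}\rceil$ and $\tau<2^{1-1/p}$, then the total variation distance between $n$ observations of $(X_j,X_i)$ and $n$ observations of $(X_i,X_j)$ tends to zero.*

A uniform tree has such edges whp, by Lemma S1(a). For $1<\tau<2^{1-1/p}$, `Witness` therefore finds the entire tree, while no comparison of two pairwise scores $w_{ij}$ and $w_{ji}$ orients these edges better than a coin toss. The proposition does not cover procedures that combine the scores of several pairs.

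## 4 Summary

For a uniformly random river without attenuation, we found the limit of the best achievable probability of exact recovery. Without noise it rises continuously in a window of width $d$. With light-tailed noise it is a staircase on a much larger scale, governed by the stations at the mouth.

The results are asymptotic, and we do not expect the steps to be sharp at the sizes of current data sets. The weights in the simulations of TBK attenuate floods and are not covered by (W). Open problems include (i) thresholds under attenuation, (ii) the behaviour at the jumps of the staircase, and (iii) propagating noise and noise with exponential tails.

---

# Supplementary Material

Section S1 collects facts on uniform trees. Sections S2 and S3 prove the upper and lower bounds for noisy data, and Section S4 combines them. Section S5 treats noise-free data.

## S1 The shape of a uniform tree

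Put $\beta_a=e^{-a}a^{a-1}/a!$ and $\gamma_r=e^{-r}r^r/r!$, with $\gamma_0=1$. The sequence $\beta_a$ is decreasing and of order $a^{-3/2}$, and $\gamma_r=O((1+r)^{-1/2})$.

Let GW be the Poisson(1) Galton–Watson tree, unlabelled and directed to its root. Its size $\zeta$ satisfies $P(\zeta=a)=\beta_a$. The function $g(\lambda)=Ee^{-\lambda\zeta}$ solves $g=e^{-\lambda+g-1}$, which gives

$$1-Ee^{-\lambda\zeta}\sim\sqrt{2\lambda},\qquad\lambda\downarrow0.\tag{S1}$$

Hence a sum of $h$ independent copies of $\zeta$, divided by $h^2$, converges in law to a positive stable variable.

The *bush* $B_t$ is the catchment of $v_t$ with that of $v_{t+1}$ removed. Let $S_t=|B_1|+\dots+|B_t|$, so that $\theta_{v_t}=d-S_{t-1}$. Part (a) of the next lemma is a version of the local limit theorem of Grimmett (1980).

**Lemma S1.** *Let $\mathcal T$ be uniform.*

*(a) If $h=o(\sqrt d)$, there is a coupling under which whp the stem has more than $h$ nodes and the shapes of $B_1,\dots,B_h$ equal $h$ independent copies of GW.*

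*(b) The expected number of edges $j\to i$ with $\theta_j=a$ and $\theta_i=a+b$ is $\beta_a\beta_b\gamma_{d-a-b}/\beta_d$.*

*(c) Whp all in-degrees and all reach lengths are at most $3\log d$.*

*Proof.* (a) A rooted shape $b$ with $\#b$ labellings has $P(\mathrm{GW}=b)=e^{-|b|}\#b/|b|!$. Fix shapes $b_1,\dots,b_h$ of total size $S<d/2$. A tree with these first bushes consists of labellings of them together with an arbitrary rooted tree on the remaining $d-S$ labels. Its probability is therefore

$$\frac{\beta_{d-S}}{\beta_d}\prod_{t\le h}P(\mathrm{GW}=b_t)\ \ge\ \prod_{t\le h}P(\mathrm{GW}=b_t).$$

The total size of $h$ independent copies of GW is $O_P(h^2)$, so it is below $d/2$ whp. This gives the coupling.

(b) Put $r=d-a-b$. Choose rooted trees on $a$ and on $b$ labels. If $r>0$, also choose a rooted tree on the other $r$ labels, with a marked node to serve as the child of $i$. This gives $\frac{d!}{a!\,b!\,r!}a^{a-1}b^{b-1}r^r$ configurations. Divide by $d^{d-1}$.

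(c) By Cayley's formula each in-degree is Binomial$(d-1,1/d)$. It is at least $q$ with probability at most $1/q!$. Next consider paths $w_0\to\dots\to w_q$ in which $w_1,\dots,w_q$ each have one parent. Deleting these $q$ nodes leaves a rooted tree with the marked node $w_0$. So the expected number of such paths is $e^{-q}(d-q)\beta_{d-q}/\beta_d$. Take $q=\lceil2\log d\rceil$ in both bounds. ∎

## S2 Proof of the upper bounds

### S2.1 Proof of Proposition 1

The variable $Y_j$ is Gumbel with location $\mu_j=\log\sum_{k\preceq j}e^{c^*_{jk}}\in[0,u+C]$. Thus $P(Y_j>y)\le e^{\mu_j-y}$ for all $y$, and $P(Y_j>y)\ge\frac12e^{\mu_j-y}$ for $y\ge\mu_j$. Put $q_j=e^{\mu_j-u-2J}$. For $2J\ge C$, symmetry of the noise gives

$$P(X_j>u+2J)\ge q_j/4\ge e^{-2J}/(4d).$$

If $j\prec i$, then $Y_i\ge Y_j-C$, and so

$$P(X_j>u+2J,\ X_i\le u+J)\le q_j\,E\big[e^{\varepsilon_j};\ \varepsilon_j-\varepsilon_i>J-C\big].$$

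If $i$ and $j$ are incomparable, their catchments are disjoint. Then $X_i$ and $X_j$ are independent, and $P(X_i>u+J)\le e^{C-J}Ee^{\varepsilon_1}$.

Since $Ee^{\varepsilon_1}<\infty$, we can choose $J_0$ so that $P(X_i>u+J\mid X_j>u+2J)$ is at least $3/4$ in the first case and at most $1/4$ in the second.

By Chernoff's bound, at least $25\log d$ observations have $X_j>u+2J$, except with probability $d^{-6}$. Given this, Hoeffding's inequality shows that the majority is wrong with probability at most $d^{-3}$. Hence, with probability at least $1-2/d$, exactly the comparable pairs are linked.

On this event $j\prec i$ implies $N[j]\subseteq N[i]$. The inclusion is strict exactly when some node after $j$ on the path to $i$, including $i$, has a second parent. This means that $j$ and $i$ lie in different reaches. Conversely, $N[j]\subseteq N[i]$ implies that $j$ and $i$ are comparable. ∎

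### S2.2 Proof of Theorem 1(a)

Proposition 1 applies because $e^{\tau\ell}\gg(\log d)^3$. We may therefore analyse Step 2 with the true reaches. We use three facts about $\Gamma$ and $U$.

- By thinness, $|\Gamma\cup U|=d^{o(1)}$.
- The set $\Gamma$ is a directed path, so no node of $U$ is downstream of a node of $\Gamma$.
- A path into $\Gamma$ that starts outside $\Gamma\cup U$ contains at least $L$ nodes of $U$.

Also $n=d^{1+o(1)}$. By (2), whp all $nd$ noise variables are at most $3\ell$ in absolute value.

*No false relation is recorded.* Let $i\prec j$ in $R$, so that $X_i-X_j\le C+\varepsilon_i-\varepsilon_j$. Since $\ell=o(u)$, whp rule (A) applies to no such pair. For rule (B), fix $D$ and split the event that an observation is a witness into three cases, according to $Z$.

1. *Some $k\in\Gamma\cup U$ has $Z_k>u$.* This has probability at most $d^{-1+o(1)}$. A witness also needs $\varepsilon_i-\varepsilon_j>(\rho-\eta)\ell-C$. This event is independent of $Z$ and has probability at most $d^{-\kappa}$.
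2. *Some $k\notin\Gamma\cup U$ upstream of a node of $\Gamma$ has $Z_k>u+2\eta\ell$.* Given $Z$, there are then $L$ nodes $v\in U$ with $Y_v>u+2\eta\ell-C$. A witness needs $\varepsilon_v<-\eta\ell+C$ at all of them. This has probability $d^{-L\eta^p+o(1)}$.
3. *Neither case occurs.* Then $Y_v\le u+2\eta\ell+C$ on $\Gamma$. A witness needs $\varepsilon_v>(\rho-2\eta)\ell-C$ at all $m+1$ nodes of $D$. This has probability $d^{-(m+1)(\rho-2\eta)^p+o(1)}$.

By (3), an observation is a witness with probability at most $d^{-1-\kappa}$. So the probability of at least $\log d$ witnesses is at most $(nd^{-1-\kappa})^{\log d}$, which is smaller than every power of $d$. There are at most $d^{m+2}$ triples $(j,i,D)$, and a union bound finishes this part.

*The claimed relations are recorded.* Let $j\prec i$ lie in $R$ but not in one block. Nodes downstream of a critical node are critical, so $j$ is not critical. There are two possibilities.

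Suppose first that $\theta_j\le d^{1/3}$. The event that $Z_i>3u/4$ and $Z_k\le u/3$ for all $k\preceq j$ has probability at least $d^{-3/4}/(2e)$. Whp it occurs in the sample for every such pair. In that observation

$$X_i-X_j\ge 5u/12-C-6\ell>u/4,$$

so rule (A) applies.

Otherwise $j$ has depth at least $m+1$. Let $w\in R$ be its child. Then $\Gamma$ contains at least $m+1$ nodes $v\succeq w$, and $i$ is one of them. Let $D$ consist of $m+1$ of these nodes, including $i$. An observation is a witness if

- $Z_w>u+\rho\ell+C$, and $Z_k\le u$ for all $k\ne w$;
- $\varepsilon_v\ge0$ on $D$, and $\varepsilon_v\le\eta\ell-C$ on $U\cup\{j\}$.

Indeed, no node of $U\cup\{j\}$ is downstream of $w$, so $Y_v\le u+C$ there. By (2) and $|U|=d^{o(1)}$, these conditions hold with probability at least $\kappa e^{-\rho\ell}/d$. The expected number of witnesses is thus at least $\kappa e^{(\tau-\rho)\ell}\gg(\log d)^2$. Chernoff's bound and a union bound over pairs complete the proof. ∎

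## S3 Proof of the lower bounds

Write $H^2=\int(\sqrt g-\sqrt{g'})^2$ for the squared Hellinger distance. The total variation distance between $n$-fold products is at most $\sqrt{nH^2}$.

**Lemma S2.** *Let $\xi,\xi'$ be random vectors in $\mathbb R^k$ that agree outside an event $\mathcal E$. Let $\varepsilon$ be a vector of $k$ noise variables, independent of $(\xi,\xi',\mathcal E)$. Let $g,g'$ be the densities of $\xi+\varepsilon$ and $\xi'+\varepsilon$. For every box $\mathcal B$,*

$$H^2\le\frac{P(\mathcal E)^2\|f\|_\infty^{2k}\,\mathrm{vol}(\mathcal B)}{\inf_{\mathcal B}g}+P(\mathcal E,\ \xi+\varepsilon\notin\mathcal B)+P(\mathcal E,\ \xi'+\varepsilon\notin\mathcal B).$$

*Proof.* We have $g'(x)-g(x)=E[f^{\otimes k}(x-\xi')-f^{\otimes k}(x-\xi);\mathcal E]$. In particular $|g'-g|\le P(\mathcal E)\|f\|_\infty^k$. Bound the integrand of $H^2$ by $(g-g')^2/g$ on $\mathcal B$, and by $|g-g'|$ outside $\mathcal B$. ∎

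### S3.1 Proof of Theorem 1(b)

Let $Q_{\mathcal T}$ be the law of $X$ after $Z_{v_1},\dots,Z_{v_m}$ are replaced by $-\infty$. Under this law, all nodes of a block on the stem have the same value of $Y$. The innovations and the noise are i.i.d., so $Q_{\mathcal T}=Q_{\mathcal T'}$. It therefore suffices to show that $nH^2\to0$ uniformly, where $H$ is the distance between the true law and $Q_{\mathcal T}$.

Condition on all the other innovations. By convexity, $H^2$ is at most the mean of the conditional squared distances. Only the coordinates $v_1,\dots,v_m$ are affected by the replacement, and they are conditionally independent of the rest.

Put $W=Y_{v_{m+1}}$ and $Z^*=\max_{t\le m}Z_{v_t}$. Restoring the removed innovations raises each of these $m$ coordinates by an amount in $[0,(Z^*-W)^+]$. Conditionally,

$$P(Z^*>W+y)\le me^{-W-y}.$$

Choose $\tau<\rho_0<\rho_1<m^{-1/p}$. Apply Lemma S2 with $\xi=0$, with $\xi'$ the vector of increases, with $\mathcal E=\{Z^*>W\}$, and with $\mathcal B=[-\rho_1\ell,\rho_1\ell]^m$. By (2), $\inf_{\mathcal B}g=d^{-m\rho_1^p+o(1)}$. Leaving the box requires $Z^*>W+\rho_0\ell$, or a noise variable of modulus above $(\rho_1-\rho_0)\ell$. The conditional squared distance is thus at most

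$$e^{-2W}d^{\,m\rho_1^p+o(1)}+me^{-W}\big(e^{-\rho_0\ell}+d^{-\kappa}\big).$$

Now $e^{-W}$ is exponential with rate $\theta_{v_{m+1}}>d/2$. Hence $Ee^{-W}\le2/d$ and $Ee^{-2W}\le8/d^2$, and

$$nH^2\le d^{-1+m\rho_1^p+o(1)}+O\big(e^{(\tau-\rho_0)\ell}\big)+d^{-\kappa+o(1)}\to0.\qquad∎$$

### S3.2 Proof of Proposition 2

Put $W=Y_j$, $\xi=(W,W)$, $\xi'=(W,W\vee Z_i)$ and $\mathcal E=\{Z_i>W\}$. Then $P(\mathcal E)\le2/d$. The density $g$ is symmetric in its two arguments, so it suffices to show that $nH^2\to0$.

Choose $\rho>\tau$ and $\eta>0$ with $\rho+4\eta<2^{1-1/p}$, and let $\mathcal B=[u-2\eta\ell,\ u+(\rho+2\eta)\ell]^2$. The variable $W$ lies within distance one of the midpoint $u+\rho\ell/2$ with probability $d^{-o(1)}$. By (2),

$$\inf_{\mathcal B}g\ge d^{-2(\rho/2+2\eta)^p-o(1)}\ge d^{-1+\kappa}.$$

On $\mathcal E$, leaving the box requires one of three events:

- $Z_i>u+\rho\ell$, which has probability at most $e^{-\rho\ell}/d$;
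- $W<u-\eta\ell$, which has probability at most $\exp(-e^{\eta\ell}/2)=o(d^{-2})$;
- a noise variable of modulus above $\eta\ell$, which together with $\mathcal E$ has probability at most $d^{-1-\kappa}$.

Lemma S2 gives $nH^2\to0$. ∎

## S4 Proof of the Staircase Theorem

We have $m<\tau^{-p}<m+1$. By Lemma S1, whp the tree satisfies the bounds in part (c) of that lemma and its critical nodes are exactly $v_1,\dots,v_{m+1}$. For such a tree put $F(\mathcal T)=\prod_b|b|!$, the product being over its blocks.

Theorem 1(a) holds along every thin sequence, hence uniformly over these trees and all weights satisfying (W). On its good event, Step 3 chooses uniformly among at most $F(\mathcal T)$ trees, one of which is $\mathcal T$. So Algorithm 1 succeeds with probability at least $E[1/F]-o(1)$.

For the converse we may assume $m\ge1$ and take $c\equiv0$. Permuting labels within blocks partitions these trees into classes of size $F(\mathcal T)$. By Theorem 1(b), the success probability of any estimator, averaged over a class, is at most $1/F+o(1)$. Thus $\mathsf P(d,n)=E[1/F]+o(1)$.

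Let $\mathcal I$ be the set of $t\le m$ for which $B_t$ is a single node. These are exactly the $t$ for which $v_t$ and $v_{t+1}$ lie in one block. By Lemma S1(a), in the limit each $t$ belongs to $\mathcal I$ independently with probability $e^{-1}$.

Let $\pi$ be an independent uniform permutation of $m+1$ elements. Given $\mathcal I$, the probability that $\pi$ has no descent at a position in $\mathcal I$ is $1/F$. Conditioning on $\pi$ instead gives

$$E[1/F]\to E(1-e^{-1})^{\operatorname{des}(\pi)}=\frac{A_{m+1}(1-e^{-1})}{(m+1)!}.\qquad∎$$

## S5 Proof of Theorem 3

We first express the optimal success probability by counting trees. We then locate the edges that cause ambiguity, and finally apply a Poisson approximation. Put $\lambda=n/d^2$. Then

$$\lambda\sim\frac{\log d}{2d},\qquad e^{-n/d}\sim e^{-s}\sqrt{2\lambda}.\tag{S2}$$

### S5.1 Counting compatible trees

A tree is *compatible* with an observation $y$ if $y$ is non-decreasing along its edges and every level set of $y$ is a directed path. Let $\mathcal N$ be the number of trees compatible with all $n$ observations. Call an edge $j\to i$ of $\mathcal T$ *silent* if $y_j<y_i$ in every observation, and *stuck* if $y_j=y_i$ in every observation.

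**Lemma S3.** *(a) $\mathsf P_0(d,n)=E[1/\mathcal N]$.*

*(b) If a silent edge $j\to i$ starts at a leaf, then $\mathcal N\ge1+\operatorname{depth}(i)$.*

*(c) If no edge is silent and there are $k$ stuck edges, pairwise disjoint, then $\mathcal N=2^k$.*

*Proof.* (a) After a monotone transformation, the innovations are uniform on $(0,1)$. They are almost surely distinct, so the true tree is compatible. Consider a compatible tree and an observation whose level sets $G$ have values $w_G$. This observation arises exactly when the top node of each $G$ has innovation $w_G$ and its other nodes have smaller innovations.

The likelihood, with respect to Lebesgue measure on the values for each partition into level sets, is therefore $\prod_Gw_G^{|G|-1}$. It does not depend on the compatible tree. So the posterior is uniform on the $\mathcal N$ compatible trees.

(b) The leaf is a level set by itself in every observation. Attaching it to $i$, or to any node downstream of $i$, gives a compatible tree.

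(c) Let $\mathcal T'$ be compatible, with order $\prec'$. The ends of each edge $j\to i$ of $\mathcal T$ are tied in some observation, so they are comparable in $\mathcal T'$. If the edge is not stuck, then $j\prec'i$. If it is stuck, the two data columns coincide, and exchanging the two labels preserves compatibility.

These exchanges split the compatible trees into classes of size $2^k$. Each class contains exactly one tree in which $\prec$ implies $\prec'$. We show that this tree is $\mathcal T$.

Otherwise $a\prec'b$ for some $a,b$ that are incomparable in $\mathcal T$. There are distinct parents $j,j'$ of one node of $\mathcal T$ with $a\preceq j$ and $b\preceq j'$. Both are then on the path from $a$ to the root of $\mathcal T'$, so they are comparable in $\mathcal T'$. But neither of their edges is silent, so $y_j>y_{j'}$ in one observation and $y_{j'}>y_j$ in another. This contradicts compatibility. ∎

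### S5.2 Which edges fail

For an edge $j\to i$, put $q=\theta_j/\theta_i$. The edge is silent with probability at most $e^{-nq}$ and stuck with probability at most $e^{-n(1-q)}$. Let $r_0=d(\log d)^{-3/4}$.

**Lemma S4.** *Whp every silent edge $j\to i$ starts at a leaf, every stuck edge $j\to i$ is the only edge into $i$, and in both cases $d-\theta_i<r_0$. Moreover,*

$$E\sum_{\text{edges}}\big(e^{-nq}+e^{-n(1-q)}\big)=O(1).$$

*Proof.* The formula in Lemma S1(b) is symmetric in $a$ and $b$, so it suffices to treat $e^{-nq}$. Edges with $q\ge3/d$ contribute at most $de^{-3n/d}\to0$.

The other edges have $a\in\{1,2\}$ and $a+b>d/3$, so $\beta_b/\beta_d=O(1)$. With $r=d-\theta_i$, we have $nq\ge an/d+\lambda r$. For given $a$, the edges with $r\ge r_1$ thus contribute

$$O\Big(e^{-an/d}\sum_{r\ge r_1}\gamma_re^{-\lambda r}\Big)=O\big(e^{-an/d}\lambda^{-1/2}e^{-\lambda r_1/2}\big).$$

By (S2) this is always $O(1)$. It tends to zero if $a=2$, or if $r_1=r_0$. ∎

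### S5.3 The limit law

For a bush $B$, define

$$\omega(B)=\#\{\text{leaves that are parents of the root of }B\}+\tfrac12\mathbf 1\{|B|=1\}.$$

For GW, the first term is Poisson with mean $e^{-1}$, and $P(|B|=1)=e^{-1}$. So $\omega$ has all moments, and $E\omega=3/(2e)$.

**Lemma S5.** *For independent GW bushes, put $\Pi=\sum_{t\ge1}\omega(B_t)e^{-\lambda S_{t-1}}$. As $\lambda\downarrow0$, $\sqrt{2\lambda}\,\Pi$ converges in law to $\frac3{2e}I$, where $EI^k=\sqrt{k!}$ and $I>0$ almost surely.*

*Proof.* By Minkowski's inequality $\Pi$ has all moments. We have $\Pi=\omega+e^{-\lambda\zeta}\Pi'$, where $\Pi'$ is a copy of $\Pi$ independent of $(\omega,\zeta)$. Hence

$$(1-Ee^{-k\lambda\zeta})\,E\Pi^k=\sum_{a=1}^k\binom kaE\big[\omega^ae^{-(k-a)\lambda\zeta}\big]\,E\Pi^{k-a}.$$

By induction on $k$, the term $a=1$ dominates. Then (S1) gives $E\Pi^k\sim\sqrt{k!}\,(E\omega/\sqrt{2\lambda})^k$. These moments determine the limit law, because its moment generating function is entire. The product of two independent copies of $I$ has moments $k!$, so it is standard exponential. Thus $I>0$. ∎

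*Proof of Theorem 3.* Take $h=\lceil\sqrt d\,(\log d)^{-1/3}\rceil$ and use the coupling of Lemma S1(a). Then $S_h$ is of exact order $d(\log d)^{-2/3}$ in probability. Consequently, in probability,

$$S_h/r_0\to\infty,\qquad\lambda S_h\to\infty,\qquad nS_h^2/d^3\to0.\tag{S3}$$

For $t\le h$, assign a *coupon* to each leaf that is a parent of $v_t$, and to $v_t$ itself if $B_t$ is a single node. A coupon is collected in an observation if its node has the largest innovation in the catchment of $v_t$. This has probability $q_t=1/(d-S_{t-1})\le2/d$.

A leaf coupon is missed in the whole sample exactly when its edge is silent. A coupon at $v_t$ is missed exactly when $v_{t+1}\to v_t$ is stuck. By Lemma S4 and (S3), whp there are no other silent or stuck edges.

Two coupons with the same $t$ are never collected together. Coupons with different $t$ are collected independently, because the downstream coupon's node lies outside the smaller catchment. Since $n/d^2\to0$, any $k$ given coupons are all missed with probability

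$$\Big(1-\sum q_t+O(d^{-2})\Big)^n=(1+o(1))\prod e^{-nq_t},\tag{S4}$$

uniformly, for fixed $k$.

In particular, whp no two stuck edges share a node, since $he^{-2n/d}\to0$. Also, whp no coupon with $t\le\log d$ is missed, since $e^{-n/d}\log d\to0$. Lemma S3 now gives

$$\mathsf P_0(d,n)=E\big[\mathbf 1\{\text{no silent edge}\}\,2^{-\#\text{stuck edges}}\big]+o(1)=P(M=0)+o(1).$$

Here $M$ counts the missed coupons after each stem coupon has been discarded independently with probability $\frac12$.

Put $\Lambda=\sum_{t\le h}\omega(B_t)e^{-nq_t}$. Each coupon contributes at most $e^{-n/d}\to0$ to this sum. By (S4), the $k$th factorial moment of $M$ given $\mathcal T$ is therefore $\Lambda^k+o(1)$, uniformly when $\Lambda$ is bounded. The Bonferroni inequalities give

$$P(M=0\mid\mathcal T)=e^{-\Lambda}+o(1)$$

with the same uniformity.

By (S3), $nq_t=n/d+\lambda S_{t-1}+o_P(1)$, uniformly in $t\le h$. The terms of $\Pi$ with $t>h$ sum to $e^{-\lambda S_h}$ times a copy of $\Pi$, which is $o_P(\lambda^{-1/2})$. So (S2) and Lemma S5 show that $\Lambda$ converges in law to $zI$, with $z=\frac32e^{-1-s}$. Therefore

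$$\mathsf P_0(d,n)\to Ee^{-zI}=\sum_{k\ge0}\frac{(-z)^k}{\sqrt{k!}}.$$

Since $0<I<\infty$, this increases from $0$ to $1$ with $s$. ∎

*Proof of Corollary 1.* The second statement follows from Theorem 3, because $\mathsf P_0$ is monotone in $n$.

For the first statement, the only possible atom of $Y_i-Y_j$ is at zero, and it occurs only for comparable nodes. So almost surely the rule declares no false relation. It declares an edge unless that edge is stuck or its ends are tied at most once. This has probability at most

$$(1+nq)e^{-(n-1)q}+e^{-n(1-q)}.$$

Let $n_0=\frac d2(\log d-\log\log d)$. We have $q,1-q\ge1/d$ and $n-1-n_0\ge\kappa n$. So the bound is $o(1)\,(e^{-n_0q}+e^{-n_0(1-q)})$, uniformly over edges. Sum over the edges and apply Lemma S4. Whp every edge is declared, and the transitive closure of the declared relations is $\prec$. ∎
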